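# The Optimal Exponent in Exponential Inequalities for Weakly Dependent Spatial Processes in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the exponential inequality of Krebs (2017) for $\mathcal C$-weakly dependent, Hilbert space-valued lattice processes can be improved. It assumes stationarity, a tail of order $\exp(-\kappa z^\gamma)$, exponentially decaying second moments of the coordinates, and uniformly bounded sums of dependence coefficients for the truncated coordinates. On a cube of side $n$ in $\mathbb Z^N$, it bounds the probability of a fixed deviation of the sample mean by $\exp(-cn^{\gamma/(2+2\gamma)})$.

Under the same assumptions we prove the bound $\exp(-n^{\theta+o(1)})$, where $\theta=2\gamma/(2+3\gamma)$ if $N\ge2$ and $\gamma\le2$, and $\theta=\gamma/(2+\gamma)$ otherwise. For the Lipschitz pseudo-norm, among others, we construct an ergodic field which attains this exponent. The upper and lower bounds on the deviation agree at every probability level $e^{-p}$ with $\log n\le p\le n$, up to constants and an arbitrarily small power of $n/p$.

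**Keywords:** Exponential inequalities; Functional data; Lower bounds; Spatial lattice processes; Weak dependence

**MSC 2020:** Primary: 60E15, 60G60. Secondary: 60F10, 62G08.

---

This article is concerned with the concentration of averages of functional data observed on a lattice. We measure dependence with the coefficients of Dedecker and Prieur (2005) and Maume-Deschamps (2006), which compare the past with a single future observation. Krebs (2017), cited below as [K], extends these coefficients to spatial data. He derives an exponential inequality in Hilbert spaces, [K, Theorem 3.2], and applies it to functional kernel regression.

Two features distinguish his assumptions. First, the dependence condition is imposed on each truncated coordinate separately, and each has its own filtration. Nothing is assumed about the way the coordinates are coupled. Vector-valued inequalities such as those of Pinelis (1994) and Dedecker and Merlevède (2015) need one filtration for the whole vector, so they do not apply.

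Second, the past is a cube, so the condition controls one lattice direction at a time. Dedecker (2001) conditions on a lexicographic past. Blanchard, Carpentier and Zadorozhnyi (2023) condition on a union of $N$ half-spaces, and obtain sub-Gaussian bounds for bounded real-valued fields. Yuan and Dette (2022) give Bernstein-type inequalities for $\mathcal C$-mixing fields with geometric or algebraic rates.

Exponents are well understood for real-valued martingale differences with a tail of order $\exp(-z^\gamma)$. For sequences the optimal one is $\gamma/(2+\gamma)$, by Lesigne and Volný (2001) for $\gamma=1$ and Fan, Grama and Liu (2012) in general. Giraudo (2023) obtains $N\gamma/(2+N\gamma)$ for orthomartingales with commuting filtrations.

We find the optimal exponent under the assumptions of [K, Theorem 3.2], for cubes of side $n$. The table gives the power $\theta$ in the bound $\exp(-n^{\theta+o(1)})$. Optimality requires a non-degeneracy condition on the pseudo-norm, which the Lipschitz pseudo-norm of [K] satisfies.

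| | [K, Theorem 3.2] | optimal, $N=1$ | optimal, $N\ge2$ |
|---|---|---|---|
| $\gamma\le2$ | $\gamma/(2+2\gamma)$ | $\gamma/(2+\gamma)$ | $2\gamma/(2+3\gamma)$ |
| $\gamma\ge2$ | $\gamma/(2+2\gamma)$ | $\gamma/(2+\gamma)$ | $\gamma/(2+\gamma)$ |

The two regimes come from two inequalities. One bounds each coordinate in terms of its own empirical second moment, so that summing over the coordinates costs nothing. The other uses two lattice directions. For bounded real-valued fields it replaces the exponent $\varepsilon^2n$ of [K, Proposition 3.1] by $\varepsilon^{1+\eta}n$. Our main example shows that for $N\ge2$ the better of the two is essentially optimal. For $N=1$ the lower bound is a variant of the known martingale examples.

Section 1 states the assumptions. Section 2 contains the upper bounds and Section 3 the example. Section 4 applies the results to kernel sums in functional regression. An auxiliary lemma is proved in the Appendix.

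## 1 The weak dependence condition for spatial processes

Let $I_n=\{1,\dots,n\}^N$, so that $n=|I_n|^{1/N}$. Let $\mathcal H$ be a separable Hilbert space with norm $\|\cdot\|$ and orthonormal basis $(e_j)_{j\ge1}$. Let $\mathcal C$ be the space of bounded measurable real functions on a measurable space $\mathcal S$, equipped with a pseudo-norm $\|\cdot\|^\sim$. The letters $c$ and $C$ denote positive constants whose values may change.

Consider a stationary field $(X_s,y_s)_{s\in\mathbb Z^N}$ with $X_s\in\mathcal S$ and $y_s$ real and bounded. Put $\mathcal M_k=\sigma((X_s,y_s):s\in I_k)$ and
$$
\varphi_y(i)=\sup\frac{\big\|\mathbb E[y_sf(X_s)\mid\mathcal M_k]-\mathbb E[y_sf(X_s)]\big\|_\infty}{\|y_s\|_\infty},\qquad i\ge1,
$$
with $0/0=0$. The supremum is over $f\in\mathcal C$ with $\|f\|^\sim\le1$, over $k\ge1$, and over $s\in\mathbb N^N$ with $\|s\|_{\max}=k+i$. The $\sigma$-algebras used in [K] contain our $\mathcal M_k$. Our example will satisfy the dependence condition even for entire half-spaces, so the difference plays no role.

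Now let $(X_s,Y_s)_{s\in\mathbb Z^N}$ be stationary with values in $\mathcal S\times\mathcal H$. Write $y_{j,s}=\langle Y_s,e_j\rangle$ and $y^{(B)}=\min(B,\max(-B,y))$. We use the following conditions.

1. $\mathbb P(\|Y_s\|\ge z)\le\kappa_0\exp(-\kappa_1z^\gamma)$ for all $z>0$.
2. $\mathbb E\,y_{j,s}^2\le d_0\exp(-d_1j^b)$ for all $j\ge1$.
3. $\Phi_0:=\sup_j\sup_{B>0}\sum_{i\ge1}\varphi_{y_j^{(B)}}(i)<\infty$.

All constants are positive. For $b=1$ these are the assumptions of [K, Theorem 3.2]. We also allow $\gamma=\infty$, meaning $\|Y_s\|\le\kappa_0$, and $b=\infty$, meaning that $Y_s$ is a real multiple of $e_1$. We set $1/\infty=0$.

Fix $g\in\mathcal C$ with $\|g\|_\infty\le1$ and a finite number $\Phi\ge\max(1,\Phi_0\|g\|^\sim)$. We study
$$
W_n=n^{-N}\sum_{s\in I_n}\big(Y_sg(X_s)-\mathbb E[Y_sg(X_s)]\big),\qquad W_{n,j}=\langle W_n,e_j\rangle .
$$

We call an adapted real process $(U_t)_{0\le t\le n}$ with $U_0=0$ an *$A$-approximate martingale* if $|U_t-U_{t-1}|\le A$ and there is a martingale $M$ with $|M_t-U_t|\le A$ for all $t$. For a fixed filtration, sums of such processes are again approximate martingales, and the constants add. The next lemma is the usual martingale approximation, which goes back to Gordin (1969).

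**Lemma 1.1.** *Let $(X_s,y_s)$ be stationary with $|y_s|\le B$. Let $\|g\|_\infty\le1$ and $\Phi\ge\max(1,\|g\|^\sim\sum_l\varphi_y(l))$. Put $w_s=y_sg(X_s)-\mathbb E[y_sg(X_s)]$. Along every line of $I_n$ parallel to the $i$-th axis, the partial sums of $w$ form a $2\Phi B$-approximate martingale for the filtration*
$$
\mathcal F^i_t=\sigma\big((X_s,y_s):s\in I_n,\ s_i\le t\big).
$$

*Proof.* Let $s\in I_n$ with $s_i=t+l$ and $l\ge1$. Translate by $n$ in direction $i$. The sites which generate $\mathcal F_t^i$ move into $I_{n+t}$, and $s$ moves to a site of maximum norm $n+t+l$. By stationarity and the tower property,
$$
|\mathbb E[w_s\mid\mathcal F_t^i]|\le B\|g\|^\sim\varphi_y(l).
$$
If $U$ denotes the partial sums along the line, then $M_t=\mathbb E[U_n\mid\mathcal F^i_t]$ satisfies $|M_t-U_t|\le\Phi B$. The steps of $U$ are at most $2B$. ∎

## 2 Exponential inequalities for $\mathcal C$-weakly dependent processes on $N$-dimensional lattices

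We first consider a single coordinate. Different truncation levels have different filtrations, so we compare them through a quantity which depends only on the path. This is the jump counting function, familiar from the work of Lépingle (1976) and Bourgain (1989).

For a path $(U_t)_{0\le t\le n}$ with $U_0=0$, let $J(U,\beta)$ be the largest number of disjoint intervals $(t,t']$ with $|U_{t'}-U_t|\ge\beta$. Write $\mathrm{TV}(U)=\sum_t|U_t-U_{t-1}|$. The definition gives
$$
J(U+U',\beta+\beta')\le J(U,\beta)+J(U',\beta'),\qquad J(U,\beta)\le \mathrm{TV}(U)/\beta. \tag{2.1}
$$
If the steps of $U$ are at most $\beta$, we can cut the path each time it has moved by at least $\beta$. This gives
$$
|U_n|\le2\beta\,(J(U,\beta)+1). \tag{2.2}
$$

**Proposition 2.1.** *Assume Condition 3 and put $\hat\sigma_j^2=n^{-N}\sum_{s\in I_n}y_{j,s}^2+\mathbb E\,y_{j,0}^2$. For each integer $r\ge1$ there is a constant $C_r$, depending only on $r$, such that*
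$$
\mathbb P\big(|W_{n,j}|>C_r\,\sigma\,x^{1/2-1/(2r)},\ \hat\sigma_j\le\sigma\big)\le re^{-p}
$$
*whenever $\sigma>0$, $p\ge1$ and $x=p\Phi/n\le1$.*

*Proof.* We omit the index $j$ from $y_{j,s}$. Put $L=2x^{-1/(2r)}$. For $0\le i\le r$ set $B_i=\sigma L^i$, $\beta_i=2\Phi B_i/n$ and
$$
U^i_t=n^{-N}\sum_{s\in I_n,\ s_1\le t}\big(y_s^{(B_i)}g(X_s)-\mathbb E[y_s^{(B_i)}g(X_s)]\big).
$$
By Lemma 1.1, $U^i$ is a $\beta_i$-approximate martingale for a filtration which depends on $i$. Let $J_i=J(U^i,\beta_i)$. We apply Lemma A.1 to each $U^i$, with ratio $L/2\ge1$. Outside an event of probability at most $re^{-p}$,
$$
J(U^i,\beta_{i+1}/2)\le p+2^{18}L^{-2}J_i\qquad(0\le i<r). \tag{2.3}
$$

Suppose that (2.3) holds and that $\hat\sigma_j\le\sigma$. Then $\mathrm{TV}(U^0)\le2\sigma$, so $J_0\le n/\Phi=p/x$. Since $|y^{(B')}-y^{(B)}|\le y^2/B$ for $B\le B'\le\infty$, we also have
$$
\mathrm{TV}(U^{i+1}-U^i)\le\sigma^2/B_i,\qquad |W_{n,j}-U_n^r|\le\sigma^2/B_r .
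$$
Hence (2.1) and (2.3) give
$$
J_{i+1}\le p+2^{18}L^{-2}J_i+\frac{2\sigma^2}{B_i\beta_{i+1}}
=p+2^{18}L^{-2}J_i+\frac px\,L^{-2i-1}.
$$
Because $L^{2r}=4^r/x$, the first term is at most $4^r$ times the last. Induction yields $J_i\le C_r(p/x)L^{1-2i}$ for $i\le r$. In particular $J_r\le C_rLp$. By (2.2),
$$
|W_{n,j}|\le2\beta_r(J_r+1)+\sigma L^{-r}\le C_r\sigma L^{r+1}x+\sigma\sqrt x\le C_r\sigma L\sqrt x .\qquad∎
$$

Next we use two lattice directions. For exact martingale differences one can iterate a one-dimensional inequality, as in Giraudo (2023). Here a strip of height $h$ is only within distance of order $h$ of a martingale, and this error is too large if we sum out one direction first. We therefore enlarge rectangles in the two directions alternately and keep them close to squares.

Multi-scale martingale approximations also appear in Peligrad, Utev and Wu (2007) and Blanchard, Carpentier and Zadorozhnyi (2023). The next proposition assumes no relation between its two filtrations.

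**Proposition 2.2.** *Let $w_s$, $s\in\{1,\dots,n\}^2$, be real random variables with $|w_s|\le1$, and let $\Phi\ge1$. Suppose that for $i=1,2$ there is a filtration $\mathcal F^i$ for which the partial sums along every line parallel to the $i$-th axis form a $\Phi$-approximate martingale. Then for each integer $r\ge4$ there is a constant $C_r$, depending only on $r$, such that*
$$
\mathbb P\Big(n^{-2}\Big|\sum_sw_s\Big|>C_r\,x^{1-3/r}\Big)\le2re^{-p}
$$
*whenever $p\ge1$ and $x=p\Phi/n\le1$.*

*Proof.* The proof has three parts.

**(A) Reductions and notation.** We may enlarge the square by adding zeros, with the filtrations and martingales continued as constants.

Let $\ell=\lceil\Phi\rceil\le n$. Enlarge the square to side $\ell\lceil n/\ell\rceil\le2n$ and replace $w$ by its averages over $\ell\times\ell$ blocks. The new array satisfies the assumptions with $\Phi=1$ for the filtrations $(\mathcal F^i_{\ell t})_t$. Its value of $x$ is at most twice the old one, and the claim is trivial if that value exceeds 1. The old mean is at most four times the new mean in absolute value. So we may assume $\Phi=1$ and $x=p/n$.

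Put
$$
L=\lceil2x^{-1/r}\rceil,\qquad\Lambda=\log(2L^{3r}),\qquad\lambda=21\sqrt\Lambda .
$$
Then $1/x\le L^r\le3^rn$. Enlarge the square to a side $\bar n\le(1+3^r)n$ which is a multiple of $L^r$.

For a rectangle $R$, let $\omega(R)$ be the maximum of $|\sum_{s\in R'}w_s|$ over all rectangles $R'\subseteq R$. For a grid $\mathcal P$ of congruent rectangles which partitions the square, define the excess over the level $\beta$ by
$$
\mathcal E(\mathcal P,\beta)=\bar n^{-2}\sum_{R\in\mathcal P}(\omega(R)-\beta)_+ .
$$

**(B) One merging step.** Let the rectangles of $\mathcal P$ have height $h\le L^r$. Let the grid $\mathcal P'$ arise by merging groups of $L$ horizontally consecutive rectangles. We claim that for $\beta\ge h$, with probability at least $1-e^{-p}$,
$$
\mathcal E(\mathcal P',\lambda\sqrt L\,\beta)\le8\,\mathcal E(\mathcal P,\beta)+30L\,(\beta/h)\,x. \tag{2.4}
$$

Fix $R=R_1\cup\dots\cup R_L\in\mathcal P'$, where $R_k\in\mathcal P$ occupies the columns $(t_{k-1},t_k]$. Put $E_k=(\omega(R_k)-\beta)_+$. For each of the at most $h^2$ intervals $H$ of rows of $R$, the process
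$$
U_t=\sum_{s_1\le t,\ s_2\in H}w_s
$$
is a $\beta$-approximate martingale for $\mathcal F^1$. Let $M$ be its martingale.

Let $\tau_k$ be the first $t\in(t_{k-1},t_k]$ with $|U_t-U_{t_{k-1}}|\ge2\beta$, and let $\tau_k=t_k$ if there is none. By optional stopping, $D_k=M_{\tau_k}-M_{t_{k-1}}$ are martingale differences for $(\mathcal F^1_{t_k})_k$. They satisfy $|D_k|\le5\beta$. If $\tau_k<t_k$, then $\omega(R_k)\ge2\beta$, and so
$$
|M_{t_k}-M_{\tau_k}|\le\omega(R_k)+2\beta\le4E_k .
$$

Let $D^*$ be the maximum of $|D_1+\dots+D_k|$ over $k\le L$ and over all $H$. For $t_{k-1}\le t\le t_k$ we obtain
$$
|U_t-U_{t_0}|\le\omega(R_k)+2\beta+|M_{t_{k-1}}-M_{t_0}|\le3\beta+D^*+4\sum_{k'=1}^LE_{k'} .
$$
Therefore $\omega(R)\le6\beta+2D^*+8\sum_kE_k$.

Define the event $F_R=\{D^*>\beta\sqrt{50L\Lambda}\}$. We always have $D^*\le5L\beta$, and $6+2\sqrt{50L\Lambda}\le\lambda\sqrt L$. Hence
$$
(\omega(R)-\lambda\sqrt L\,\beta)_+\le8\sum_kE_k+10L\beta\,\mathbf 1_{F_R}. \tag{2.5}
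$$
The event $F_R$ belongs to $\mathcal F^1_{t_L}$. By the maximal form of Azuma's inequality,
$$
\mathbb P(F_R\mid\mathcal F^1_{t_0})\le2h^2e^{-\Lambda}\le L^{-r}\le x .
$$

Let $\nu$ count the events $F_R$ which occur in one horizontal strip of $\mathcal P'$. Successive conditioning gives $\mathbb Ee^\nu\le(1+2x)^{\bar n}\le e^{2x\bar n}$. By convexity, the same bound holds for the average $\bar\nu$ of these counts over the $\bar n/h$ strips. Thus $\bar\nu\le2x\bar n+p\le3x\bar n$ with probability at least $1-e^{-p}$. In that case at most $3x\bar n^2/h$ of the events $F_R$ occur, and summing (2.5) proves (2.4). The same argument with $\mathcal F^2$ applies to vertical merging.

**(C) Iteration.** For $0\le q\le2r$, let $\mathcal P_q$ be the grid of $L^{\lceil q/2\rceil}\times L^{\lfloor q/2\rfloor}$ rectangles. Put $\beta_q=L(\lambda\sqrt L)^q$ and $\mathcal E_q=\mathcal E(\mathcal P_q,\beta_q)$. Then $\mathcal E_0=0$.

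In the step from $\mathcal P_q$ to $\mathcal P_{q+1}$, the side perpendicular to the merging direction is $h_q=L^{\lceil q/2\rceil}$. It satisfies $1\le\beta_q/h_q\le L\lambda^q$. By (2.4), with probability at least $1-2re^{-p}$,
$$
\mathcal E_{q+1}\le8\mathcal E_q+30L^2\lambda^qx\qquad(0\le q<2r).
$$
On this event,
$$
\bar n^{-2}\Big|\sum_sw_s\Big|\le\beta_{2r}L^{-2r}+\mathcal E_{2r}\le C_rL^2\lambda^{2r}x .
$$
Finally, $\lambda^{2r}\le C_rL$ and $L\le3x^{-1/r}$, which gives the claim. ∎

This already improves [K, Proposition 3.1] when $N\ge2$.

**Corollary 2.3.** *Let $N\ge2$ and let $w$ be as in Lemma 1.1 with $B=1$. For every $\eta>0$ there are $c,C>0$, depending only on $\eta$, such that for $0<\varepsilon\le1$*
$$
\mathbb P\Big(n^{-N}\Big|\sum_{s\in I_n}w_s\Big|\ge\varepsilon\Big)\le C\exp\big(-c\,\varepsilon^{1+\eta}\,n/\Phi\big).
$$

*Proof.* Average $w_s/2$ over the last $N-2$ coordinates of $s$. By Lemma 1.1, the resulting array satisfies the assumptions of Proposition 2.2. Choose $r$ with $(1+\eta)(1-3/r)\ge1$. Take $x=c\varepsilon^{1+\eta}$ with $c$ small, and $p=xn/\Phi$. If $p\ge1$, the proposition gives the claim. If $p<1$, the claim holds with $C\ge e$. ∎

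We now combine the two propositions. As in Bosq (2000) and [K], we split off finitely many coordinates. Define
$$
\Delta(p,x)=\begin{cases}p^{1/\gamma}\sqrt x&\text{if }N=1,\\[2pt] p^{1/\gamma}\min\{\sqrt x,\ p^{1/(2b)}x\}&\text{if }N\ge2.\end{cases}
$$

**Theorem 2.4.** *Assume Conditions 1–3 and let $\eta>0$. There is a constant $C$, depending only on $N$, $\eta$ and the constants in Conditions 1 and 2, such that for all $n\ge3$ and $p\ge\log n$*
$$
\mathbb P\big(\|W_n\|>C\,x^{-\eta}\Delta(p,x)\big)\le e^{-p},\qquad\text{where }x=\min(1,p\Phi/n).
$$

*Proof.* Fix an integer $r\ge\max(4,3/\eta)$. Put $T=C_1p^{1/\gamma}$ and $\Omega_0=\{\max_{s\in I_n}\|Y_s\|\le T\}$. Since $p\ge\log n$, Condition 1 lets us choose $C_1\ge1$ so that
$$
\mathbb P(\Omega_0^c)\le e^{-p}/3,\qquad\mathbb E\|Y_0\|^2\le T^2,\qquad\mathbb E\big[\|Y_0\|\mathbf 1\{\|Y_0\|>T\}\big]\le T/n .
$$

By Condition 2, we can choose $m=\lceil C_2p^{1/b}\rceil$ with $\sum_{j>m}\mathbb Ey_{j,0}^2\le e^{-p}/(3n^2)$. We have $\mathbb EW_{n,j}^2\le\mathbb Ey_{j,0}^2$. So Markov's inequality gives $\sum_{j>m}W_{n,j}^2\le n^{-2}$ outside an event of probability at most $e^{-p}/3$. As $1/n\le x\le\Delta(p,x)$, it remains to treat the first $m$ coordinates.

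Since $m$ grows at most polynomially in $p$, we can choose $p'=C_3p$ with $C_3\ge1$ such that
$$
rm(m+3)e^{-p'}\le e^{-p}/3 .
$$
If $p'\Phi/n>1$, then $x\ge1/C_3$, and the bound $\|W_n\|\le2T$ on $\Omega_0$ proves the theorem. So assume that $p'\Phi/n=C_3x\le1$.

*First bound.* Apply Proposition 2.1 with $p'$ to all $j\le m$ and all $\sigma=2^kT/\sqrt m$, $0\le k\le m$. The exceptional events have total probability at most $rm(m+1)e^{-p'}$. On $\Omega_0$ we have $\sum_j\hat\sigma_j^2\le2T^2$. Hence for each $j$ one of these values of $\sigma$ satisfies $\hat\sigma_j\le\sigma\le2\hat\sigma_j+T/\sqrt m$. It follows that
$$
\sum_{j\le m}W_{n,j}^2\le Cx^{1-1/r}\sum_{j\le m}\big(\hat\sigma_j^2+T^2/m\big)\le CT^2x^{1-1/r}. \tag{2.6}
$$

*Second bound, for $N\ge2$.* Let $\widetilde W_j$ be defined as $W_{n,j}$, with $y_{j,s}^{(T)}$ in place of $y_{j,s}$. Divide its summands by $2T$ and average them over the last $N-2$ coordinates. Lemma 1.1 and Proposition 2.2 give $|\widetilde W_j|\le CTx^{1-3/r}$ for all $j\le m$, outside an event of probability at most $2rme^{-p'}$.

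On $\Omega_0$, the vectors $(W_{n,j})_{j\le m}$ and $(\widetilde W_j)_{j\le m}$ differ only in their centering. Their Euclidean distance is at most $\mathbb E[\|Y_0\|\mathbf 1\{\|Y_0\|>T\}]\le T/n$. Thus
$$
\Big(\sum_{j\le m}W_{n,j}^2\Big)^{1/2}\le CT\sqrt m\,x^{1-3/r}. \tag{2.7}
$$
The bounds (2.6) and (2.7) prove the theorem. ∎

## 3 Lower bounds for $\mathcal C$-weakly dependent spatial processes

We assume in this section that there are points $v_1,v_{-1}\in\mathcal S$ and a constant $c_0$ such that
$$
|f(v_1)-f(v_{-1})|\le c_0\|f\|^\sim\ \text{ for all }f\in\mathcal C,\qquad g(v_{\pm1})=\pm1. \tag{3.1}
$$
The first requirement holds for Lipschitz and Hölder constants and for the supremum norm.

The idea of the example is as follows. A coordinate which is non-zero at only a fraction $2^{-l}$ of the sites can keep its sign over a distance $2^l$ and still have a bounded sum of dependence coefficients. Up to $2^l$ coordinates can occupy disjoint sets of sites and share the same sign. They then deviate together, and this is as likely as the deviation of one of them.

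We borrow two standard devices. Products of one-dimensional sign sequences appear in Wang and Woodroofe (2013) and Giraudo (2023). A large random amplitude which persists for a long time is used by Lesigne and Volný (2001) and Fan, Grama and Liu (2012).

**Theorem 3.1.** *Assume (3.1). For every $N\ge1$ and $\gamma,b\in(0,\infty]$ there are a stationary ergodic field $(X_s,Y_s)$ satisfying Conditions 1–3 and constants $c,C>0$ such that*
$$
\mathbb P\Big(\|W_n\|\ge\frac{c\,\Delta(p,x)}{\log^2(2/x)}\Big)\ge e^{-Cp},\qquad\text{where }x=p/n,
$$
*for all $n\ge3$ and $\log n\le p\le n$.*

*Proof.* We first treat $N\ge2$, in parts (A) to (C).

**(A) Construction.** For integers $k,l\ge1$ put
$$
a_k=2^{k/\gamma},\qquad m_{k,l}=\lfloor\min(2^{k/b},2^l)\rfloor,\qquad q_l=2^{-l}l^{-2}.
$$
Let $\pi(k,l)$ be the probability distribution proportional to $\exp(-2^k-l)$. We take the following independent objects.

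- A stationary Markov chain $(k_t,l_t)_{t\in\mathbb Z}$ with marginal $\pi$. In state $(k,l)$ it stays put with probability $1-2^{-l}$. Otherwise it is redrawn from the distribution proportional to $2^{-l'}\pi(k',l')$. This rule preserves $\pi$.
- For each $l\ge1$ and $1\le i\le N$, a stationary Markov chain $(\xi_t^{l,i})_{t\in\mathbb Z}$ on $\{-1,1\}$ which changes sign with probability $2^{-l-1}$.
- Independent uniform variables $V_s$ on $(0,1)$ and independent symmetric signs $\zeta_s$, for $s\in\mathbb Z^N$.

At a site $s$, write $(k,l)=(k_{s_1},l_{s_1})$ and $j_s=\lceil V_s/q_l\rceil$. Define
$$
Z_s=a_k\,\mathbf 1\{j_s\le m_{k,l}\}\Big(\prod_{i=1}^N\xi^{l,i}_{s_i}\Big)e_{j_s},\qquad X_s=v_{\zeta_s},\qquad Y_s=\zeta_sZ_s .
$$
Since $m_{k,l}q_l\le1$, each $j\le m_{k,l}$ is selected with conditional probability $q_l$. Moreover, $Y_sg(X_s)=Z_s$ and $\mathbb EZ_s=0$.

The field is stationary. The chains attached to one direction are independent, irreducible, aperiodic and positive recurrent, so together they form a mixing process. The product of these $N$ processes is an ergodic $\mathbb Z^N$-system, and so is its product with the i.i.d. field $(V_s,\zeta_s)$. Our field is a factor of this system, hence ergodic.

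**(B) Verification of the conditions.** For finite $\gamma$ and finite $b$, respectively,
$$
\mathbb P(\|Y_s\|\ge z)\le C\sum_{k:\,2^k\ge z^\gamma}e^{-2^k}\le Ce^{-z^\gamma},\qquad
\mathbb Ey_{j,s}^2\le C\sum_{k:\,2^k\ge j^b}4^{k/\gamma}e^{-2^k}\le Ce^{-j^b/2}.
$$
If $\gamma=\infty$, then $a_k=1$. If $b=\infty$, then $m_{k,l}=1$. So Conditions 1 and 2 hold.

For Condition 3, let $\|s\|_{\max}=s_i=t+d$ with $d\ge1$. Let $\mathcal G$ be generated by

- the whole chain $(k_u,l_u)_{u\in\mathbb Z}$,
- all sign chains in the directions other than $i$,
- the sign chains in direction $i$ up to time $t$,
- the variables $(V_u,\zeta_u)$ with $u_i\le t$.

Every $(X_u,Y_u)$ with $u_i\le t$ is $\mathcal G$-measurable, so $\mathcal M_t\subseteq\mathcal G$. The variables $V_s$ and $\zeta_s$ are independent of $\mathcal G$ and of all the chains. Also,
$$
\mathbb E[\xi^{l,i}_{t+d}\mid\mathcal G]=(1-2^{-l})^d\,\xi_t^{l,i}.
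$$
For $\|f\|^\sim\le1$, (3.1) gives $|\mathbb E[\zeta_sf(X_s)]|\le c_0/2$. With $(k,l)=(k_{s_1},l_{s_1})$, it follows that
$$
\big|\mathbb E[y_{j,s}^{(B)}f(X_s)\mid\mathcal G]\big|\le\frac{c_0}2\min(a_k,B)\,\mathbf 1\{j\le m_{k,l}\}\,q_l\,(1-2^{-l})^d .
$$
The unconditional mean is zero, and $\min(a_k,B)\mathbf 1\{j\le m_{k,l}\}\le\|y^{(B)}_{j,s}\|_\infty$. Hence, uniformly in $j$ and $B$,
$$
\sum_{d\ge1}\varphi_{y_j^{(B)}}(d)\le\frac{c_0}2\sum_{l\ge1}q_l\sum_{d\ge1}(1-2^{-l})^d\le\frac{c_0}2\sum_{l\ge1}l^{-2}\le c_0 .
$$

**(C) The deviation.** Choose $k,l\ge1$ with $p<2^k\le2p$ and $1/x<2^l\le2/x$, and put $m=m_{k,l}$. Then $n2^{-l}\le p$ and $l\le\log_2(2n)\le Cp$.

Let $\Omega_1$ be the event that $(k_t,l_t)=(k,l)$ and $\xi_t^{l,i}=1$ for all $1\le t\le n$ and $1\le i\le N$. Then
$$
\mathbb P(\Omega_1)\ge\pi(k,l)\,2^{-N}(1-2^{-l})^{(N+1)n}\ge e^{-Cp}.
$$
Let $G$ be the fraction of sites $s\in I_n$ with $V_s\le mq_l$. It is independent of $\Omega_1$, lies in $[0,1]$ and has mean $mq_l$. Therefore
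$$
\mathbb P(G\ge mq_l/2)\ge mq_l/2\ge e^{-Cp}.
$$
On the intersection of these two events,
$$
\|W_n\|\ge m^{-1/2}\sum_{j\le m}W_{n,j}=\frac{a_kG}{\sqrt m}\ge\frac{a_k\sqrt m\,q_l}2
\ge\frac{c\,p^{1/\gamma}\min\{p^{1/(2b)},x^{-1/2}\}\,x}{\log^2(2/x)} .
$$
This is the claim for $N\ge2$.

**(D) The case $N=1$.** Keep the chain $(k_t,l_t)$ and the definitions of $X_t$ and $Y_t$. Put $Z_t=a_{k_t}\xi_te_1$, where the $\xi_t$ are further independent symmetric signs. Ergodicity and Conditions 1 and 2 follow as before, and all dependence coefficients vanish.

With $k,l$ as in (C), the chain equals $(k,l)$ on $\{1,\dots,n\}$ with probability at least $e^{-Cp}$. Divide $\{1,\dots,n\}$ into $\lfloor p\rfloor$ blocks of length at least $n/(2p)$. By symmetry and the Paley–Zygmund inequality, the signs $\xi_t$ in a block of length $\ell$ sum to at least $\sqrt\ell/2$ with probability at least $3/32$. So $n^{-1}\sum_t\xi_t\ge c\sqrt x$ with probability at least $e^{-Cp}$. The two events are independent, and on their intersection $\|W_n\|\ge cp^{1/\gamma}\sqrt x$. ∎

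Theorems 2.4 and 3.1 together determine the optimal exponent.

**Corollary 3.2.** *Let $\gamma<\infty$ and $b\in(0,\infty]$. Define $\theta$ by*
$$
\frac1\theta=\begin{cases}1+\dfrac2\gamma&\text{if }N=1,\\[8pt]1+\dfrac1\gamma+\min\Big\{\dfrac1\gamma,\dfrac1{2b}\Big\}&\text{if }N\ge2.\end{cases}
$$
*Every field satisfying Conditions 1–3 obeys $\mathbb P(\|W_n\|\ge\varepsilon)\le\exp(-n^{\theta-o(1)})$ as $n\to\infty$, for each fixed $\varepsilon>0$. Under (3.1), the field of Theorem 3.1 satisfies*
$$
\mathbb P(\|W_n\|\ge\varepsilon)=\exp\big(-n^{\theta+o(1)}\big)\qquad\text{for every }\varepsilon>0 .
$$

*Proof.* Take $p=n^u$ with $0<u<1$. In both theorems, $\Delta(p,x)$ is of order $n^{\psi(u)}$, where
$$
\psi(u)=\frac u\gamma+\min\Big\{\frac{u-1}2,\ \frac u{2b}+u-1\Big\}.
$$
The second entry of the minimum is omitted if $N=1$. The function $\psi$ is strictly increasing and vanishes at $\theta\in(0,1)$.

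If $u<\theta$, Theorem 2.4 with a small $\eta$ gives $\mathbb P(\|W_n\|\ge\varepsilon)\le\exp(-n^u)$ for large $n$. If $\theta<u<1$, Theorem 3.1 gives $\mathbb P(\|W_n\|\ge\varepsilon)\ge\exp(-Cn^u)$ for large $n$. ∎

The choice $b=1$ gives the table in the introduction. In general, the decay of the coordinates improves the exponent exactly when $N\ge2$ and $b\gamma>2$.

For real-valued fields, the optimal exponent is $\gamma/(1+\gamma)$ in every dimension $N\ge2$. This equals the exponent of Giraudo (2023) for two-dimensional orthomartingales. In contrast to the orthomartingale case, further lattice directions do not improve it.

Finally, take $N\ge2$ and $\gamma=b=\infty$ in Theorem 3.1, fix a small $x$ and let $n\to\infty$. This shows that $\varepsilon^{1+\eta}$ in Corollary 2.3 cannot be replaced by $\varepsilon^{1-\eta}$.

## 4 An application to kernel sums in functional regression

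We adopt the setting of [K, Section 4]. Let $\mathcal D\subset\mathbb R^d$ be convex and compact, let $\mathcal H$ be the $L^2$-space of a finite measure on $\mathcal D$, and let $C^0(\mathcal D)\subseteq\mathcal S\subseteq\mathcal H$. The pseudo-norm $\|\cdot\|^\sim$ is the Lipschitz constant with respect to $\|\cdot\|$.

Let $\varrho$ be a pseudo-metric with $\varrho(v,v')\le\|v-v'\|$, and let $K:[0,\infty)\to[0,1]$ be Lipschitz. Denote by $\mathcal G(R)$ the set of functions on $\mathcal D$ whose supremum norm and Lipschitz constant sum to at most $R$. For $\delta\le R$, this set has a $\delta$-net with at most $\exp(C(R/\delta)^d)$ points; see van der Vaart and Wellner (1996, Theorem 2.7.1) or [K, Lemma 4.1]. We write $W_n(v)$ for $W_n$ with $g=K(\varrho(\cdot,v)/h_n)$.

**Corollary 4.1.** *Let $N\ge2$, assume Conditions 1–3, and put $\mu=1+1/\gamma+1/(2b)$. Let $R_n\ge1$ and $0<h_n\le1$. Then for every $\eta>0$*
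$$
\sup_{v\in\mathcal G(R_n)}\|W_n(v)\|=\mathcal O\bigg(\frac{n^\eta}{h_n}\Big(\frac{R_n^{d\mu}}n\Big)^{1/(1+d\mu)}\bigg)\quad a.s.
$$

*Proof.* Put $\delta=(R_n^{d\mu}/n)^{1/(1+d\mu)}$, so that $R_n/\delta=(R_nn)^{1/(1+d\mu)}$. Let $p=C(R_n/\delta)^d$, with $C\ge1$ so large that a $\delta$-net has at most $e^{p/2}$ points. Then $p$ grows at least like a power of $n$, and $p^\mu/n\le C\delta$.

We may take $\Phi=C/h_n$ for every $v$. Since $x\ge1/n$, Theorem 2.4 and a union bound give
$$
\|W_n(v)\|\le Cn^\eta p^\mu\Phi/n\le Cn^\eta\delta/h_n
$$
at all points of the net, outside an event of probability at most $e^{-p/2}$. These probabilities are summable in $n$.

Replacing $v$ by a nearest point of the net changes $W_n(v)$ by at most
$$
C(\delta/h_n)\big(\max_{s\in I_n}\|Y_s\|+\mathbb E\|Y_0\|\big).
$$
By Condition 1 and the Borel–Cantelli lemma, this is $\mathcal O(n^\eta\delta/h_n)$ almost surely. ∎

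We compare this with [K, Theorem 4.4], whose assumptions imply ours with $b=\gamma=1$. Let $F_n$ be the infimum of the small ball probability $\mathbb P(\varrho(X_0,v)\le h_n)$ over $\mathcal G(R_n)$. For the centered numerator of the kernel estimator, the bound of [K] and that of Corollary 4.1 are, respectively,
$$
\frac{R_n^{4d}(\log n)^8}{n^{1/(4d+1)}\,F_n^2\,h_n}\qquad\text{and}\qquad\frac{R_n^{5d/(5d+2)}\,n^\eta}{n^{2/(5d+2)}\,F_n\,h_n}.
$$
The choice $Y_s\equiv e_1$ covers the centered denominator. So for $N\ge2$, weak dependence gives essentially the power $2/(5d+2)$ which [K, Theorem 4.3] obtains under exponential $\alpha$-mixing. We do not claim that this regression rate is optimal.

A gap remains between the factor $x^{-\eta}$ in Theorem 2.4 and the factor $\log^{-2}(2/x)$ in Theorem 3.1. It does not affect any exponent, and we leave its exact order open.

## A Appendix

**Lemma A.1.** *Let $U$ be a $\beta$-approximate martingale, and let $L\ge1$ and $p\ge1$. With probability at least $1-e^{-p}$,*
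$$
J(U,L\beta)\le p+2^{16}L^{-2}J(U,\beta).
$$

*Proof.* For $L<2^7$ this follows from $J(U,L\beta)\le J(U,\beta)$. So let $L\ge2^7$ and put $\nu=\lfloor2^{-14}L^2\rfloor\ge2^{-15}L^2$.

Let $\rho_0=0$. Let $\rho_i$ be the first $t>\rho_{i-1}$ with $|U_t-U_{\rho_{i-1}}|\ge L\beta/2$, or $\infty$ if there is none. Let $R$ be the number of finite $\rho_i$ with $i\ge1$. Every interval $(t,t']$ with $|U_{t'}-U_t|\ge L\beta$ contains some $\rho_i$. Hence $J(U,L\beta)\le R$.

Call an index $i$ *fast* if $\rho_i<\infty$ and the path restricted to $[\rho_{i-1},\rho_i]$ has jump count less than $\nu$ at level $\beta$. This event belongs to $\mathcal F_{\rho_i\wedge n}$.

To bound its conditional probability, work on $\{\rho_{i-1}<\infty\}$ and put $\sigma_0=\rho_{i-1}$. Let $\sigma_k$ be the first $t>\sigma_{k-1}$ with $|U_t-U_{\sigma_{k-1}}|\ge\beta$, or $n$ if there is none. If $M$ is the martingale attached to $U$, then $(M_{\sigma_k})_k$ is a martingale with increments at most $4\beta$.

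If $i$ is fast, then $\sigma_{k-1}<\rho_i\le\sigma_k$ for some $k\le\nu$. Since $|U_{\rho_i}-U_{\sigma_{k-1}}|\le2\beta$, we get
$$
|M_{\sigma_{k-1}}-M_{\sigma_0}|\ge L\beta/2-4\beta\ge L\beta/4 .
$$
By the Kolmogorov–Doob inequality,
$$
\mathbb P(i\text{ is fast}\mid\mathcal F_{\rho_{i-1}\wedge n})\le\frac{16\nu\beta^2}{(L\beta/4)^2}\le\frac1{64}.
$$

It follows that at least half of the indices $1,\dots,q$ are fast with probability at most $2^q64^{-q/2}=4^{-q}$. The sum of these bounds over the integers $q\ge p$ is at most $e^{-p}$. Outside the union of these events, either $R<p$ or at least half of the indices $1,\dots,R$ are not fast. In the second case $J(U,\beta)\ge\nu R/2$. In both cases $R\le p+2^{16}L^{-2}J(U,\beta)$. ∎
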